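# Order convergence for accretive operators with order preserving resolvents, and Akcoglu's theorem beyond $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximal inequality for the Yosida approximations of nonlinear $m$-accretive operators with order preserving resolvents, in reflexive Banach lattices whose duality map satisfies a boundedness condition along monotone sequences. If the lattice is also uniformly convex and uniformly smooth and satisfies a matching continuity condition, these approximations converge in order. For positively homogeneous operators the composite scheme of Su and Qin, with fixed inner parameters and suitably regular anchor weights, then converges in order to a zero. We deduce Akcoglu's pointwise ergodic theorem for all positive linear contractions of $L^p(L^q)$, $1<p,q<\infty$, of the Lorentz spaces $L^{p,q}$, $1<q\le p<\infty$, and of Orlicz and variable exponent spaces with the Luxemburg norm and growth exponents bounded away from $1$ and $\infty$.

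*AMS Mathematics Subject Classification (2020):* 47H06, 47H07, 47A35, 46B42

*Key words and phrases:* Accretive operator, Resolvent, Duality map, Banach lattice, Maximal inequality, Pointwise ergodic theorem

## 1. Introduction and Preliminaries

Let $E$ be a real Banach lattice with duality map
$$J(x)=\{\psi\in E^*:\langle x,\psi\rangle=\|x\|^2=\|\psi\|^2\}.$$
A map $S:E\to E$ is order preserving if $x\le y$ implies $Sx\le Sy$. For an $m$-accretive operator $A$ in $E$ we write $J_r=(I+rA)^{-1}$ and $A_r=(I-J_r)/r$. We call $A$ homogeneous of degree $m>0$ if $A(cx)=c^mAx$ for all $c>0$.

In a reflexive lattice, a family whose finite suprema are norm bounded has a supremum, which is their norm limit. We say that $g_n\to g$ *in order* if $\|\sup_{k\ge n}|g_k-g|\|\to0$, and likewise for a real parameter. For a sequence in a reflexive function space this means dominated almost everywhere convergence.

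Reich [14] proved that $J_\lambda u$ converges strongly as $\lambda\to\infty$ when the space is uniformly smooth and $A$ has a zero. Su and Qin [16] studied strong convergence of a composite scheme, both in such spaces and in reflexive spaces with a weakly continuous duality map. With fixed inner parameters $r>0$, $\beta\in[0,1)$, $\gamma\in[0,1]$, and with $u,x_0\in E$, their scheme is
$$\begin{cases} z_n=\gamma x_n+(1-\gamma)J_rx_n,\\ y_n=\beta x_n+(1-\beta)J_rz_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases}\tag{1.1}$$

In a function space one would also like to know whether these approximations converge at almost every point. For linear $A$, $x_0=u$ and $\alpha_n=1/(n+2)$, the $x_n$ are Cesàro means of a contraction, so the question asks for a pointwise ergodic theorem.

Akcoglu [1] proved such a theorem for positive linear contractions of $L^p$, $1<p<\infty$, by dilating them to isometries. Guerre and Raynaud [6] showed that the corresponding dilation theorem already fails in $L^p(L^q)$. A version of Akcoglu's theorem for non-commutative $L^p$-spaces appears in [2]. The vector lattice theorem of Dobrick [4] requires a superinvariant vector and functional, and does not contain Akcoglu's theorem.

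For nonlinear order preserving maps, Krengel [8] showed that Cesàro means of orbits may diverge pointwise. Wittmann [19] obtained almost everywhere convergence of $S^nu/n$, where $S=u+T$ and $T$ is order preserving and nonexpansive in both $L^1$ and $L^\infty$. Norm convergence of $S^nx/n$ goes back to Pazy [12] and to Kohlberg and Neyman [7]. Normalized anchored iterates in Hilbert space are treated in [11].

The aim of this paper is to obtain pointwise theorems from an order property of the duality map. A *chain* is a finite sequence of pairs $(f_k,\psi_k)_{k=1}^M$ with
$$\psi_k\in J(f_k),\qquad \psi_1\ge\psi_2\ge\dots\ge\psi_M .$$
We say that $E$ is of **class (B)** if it is reflexive and there is $K\ge1$ such that every chain satisfies
$$\big\|\max_k|f_k|\big\|\le K\max_k\|f_k\|.\tag{1.2}$$
We say that $E$ is of **class (C)** if, in addition, it is uniformly convex and uniformly smooth, and for each $\varepsilon>0$ there is $\delta>0$ such that every chain satisfies
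$$\|\psi_1-\psi_M\|\le\delta\|\psi_M\|\ \Longrightarrow\ \big\|\max_k|f_k-f_M|\big\|\le\varepsilon\|f_M\|.\tag{1.3}$$

For nonlinear order preserving maps and resolvents we prove maximal inequalities in class (B) and order convergence of normalized iterates in class (C). Lemma 5 shows that class (B) contains all the spaces named in the abstract. To our knowledge, the results for these spaces, other than $L^p$, are new even for linear operators. Order convergence of (1.1) itself to a zero is proved for operators homogeneous of degree one, under a condition on $\{\alpha_n\}$ that allows $\alpha_n=(n+2)^{-a}$, $0<a\le1$. Without homogeneity we prove order convergence of $\alpha_nx_n$.

No dilation is used. We place a path of least energy above the iterates, a lattice analogue of the least concave majorant. Its slopes form a chain, and nonexpansiveness controls the first slope.

The proofs rest on six lemmas, the first three of which are known.

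**Lemma 1.** *(See [9], [16].) A Banach space is uniformly smooth if and only if its duality map is single-valued and uniformly continuous on the unit sphere, or equivalently on bounded sets. It is uniformly smooth (uniformly convex) if and only if its dual is uniformly convex (uniformly smooth). Both properties pass from $X$ to $L^p(\mu;X)$, $1<p<\infty$.*

**Lemma 2.** *([3], [14].) Let $A$ be $m$-accretive. Then $A$ is closed, $R(A_r)=R(A)$, $\|A_rx\|\le\|y\|$ for $y\in Ax$, and*
$$J_\lambda x=J_r\Big(\frac r\lambda x+\Big(1-\frac r\lambda\Big)J_\lambda x\Big).$$
*If $E$ is uniformly smooth and $A$ has a zero, then $J_\lambda u\to Qu$ strongly as $\lambda\to\infty$, where $Q$ is the unique sunny nonexpansive retraction onto $A^{-1}(0)$.*

For a nonexpansive $S:E\to E$ and $t>0$, the contraction principle gives a unique $a(t)$ with
$$S(ta(t))=(t+1)a(t).\tag{1.4}$$
If $S\xi=J_r(\xi+x)-x$, Lemma 2 gives
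$$a(\lambda/r-1)=-rA_\lambda x\quad(\lambda>r),\qquad S0=-rA_rx,\qquad R(S-I)=-rR(A).\tag{1.5}$$

**Lemma 3.** *(Compare [7], [14].) Let $E$ be uniformly convex and uniformly smooth, and let $S:E\to E$ be nonexpansive. Then $\overline{R(S-I)}$ has a unique element $v$ of least norm, every norm minimizing sequence in $R(S-I)$ converges to $v$, and $\langle Sx-x,J(v)\rangle\ge\|v\|^2$ for all $x$.*

*Proof.* Put $D=S-I$ and $d=\inf_x\|Dx\|$. Fix $x$ and let $e_t=a(t)-x/t$. Since $a(t)=D(ta(t))$ and $-D$ is accretive,
$$\|e_t\|^2\le\langle Dx-x/t,J(e_t)\rangle .$$
As $x$ is arbitrary, $\|a(t)\|\to d$. Lemma 1 then gives $\liminf_{t\to\infty}\langle Dx,J(a(t))\rangle\ge d^2$, so $\|Dx+Dx'\|\ge2d$ for all $x,x'$. By uniform convexity all minimizing sequences converge to one point $v$. In particular $a(t)\to v$, and the inequality follows. □

We shall often use that a subsequence of a chain is a chain, and that
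$$|\psi_k|\le|\psi_1|+|\psi_M|,\qquad \|\psi_k-\psi_M\|\le\|\psi_1-\psi_M\|.\tag{1.6}$$
If $R=\max_k\|f_k\|$, the $j$-th *dyadic part* of a chain, $j\ge0$, consists of the pairs with $2^{-j-1}R<\|f_k\|\le2^{-j}R$.

**Lemma 4.** *Fix $a>0$ and put $F_k=\|f_k\|^{a-1}f_k$, with $F_k=0$ if $f_k=0$. Replacing $f_k$ by $F_k$ in (1.2) or in (1.3) gives an equivalent condition. If both conditions hold, then for every $\varepsilon>0$ there is $C$ such that all chains satisfy*
$$\big\|\max_k|F_k-F_M|\big\|\le\varepsilon\|\psi_M\|^a+C\|\psi_1-\psi_M\|^a.\tag{1.7}$$

*Proof.* On the $j$-th dyadic part, $|F_k|\le2(2^{-j}R)^{a-1}|f_k|$. By (1.2), the maximum of these $|F_k|$ has norm at most $2K(2^{-j}R)^a$. Now sum over $j$. The converse is the same argument with exponent $1/a$.

For (1.3), normalize $\|f_M\|=1$. By (1.6), $F_k=\lambda_kf_k$ with $\lambda_k\to1$ uniformly as $\delta\to0$, and
$$|F_k-F_M|\le\lambda_k|f_k-f_M|+|\lambda_k-1||f_M|.$$
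The converse is symmetric.

Finally, (1.7) follows from the second condition if $\|\psi_1-\psi_M\|\le\delta\|\psi_M\|$. Otherwise $\max_k\|\psi_k\|\le(1+1/\delta)\|\psi_1-\psi_M\|$, and it follows from the first. □

Let $(\Omega,\mu)$ be $\sigma$-finite. Let $\Phi(\omega,s)$, $s\ge0$, be finite, measurable in $\omega$, convex in $s$, and zero exactly at $s=0$. The Musielak–Orlicz space $L^\Phi$ carries the Luxemburg norm $\|f\|=\inf\{c>0:\int\Phi(\omega,|f|/c)\,d\mu\le1\}$. The Lorentz space $L^{p,q}$, $q\le p$, carries the norm given by $\|f\|^q=q\int_0^\infty s^{q-1}\mu(|f|>s)^{q/p}ds$.

**Lemma 5.** *(i) Let $1<p\le q<\infty$. If $s^{-p}\Phi$ is nondecreasing and $s^{-q}\Phi$ is nonincreasing in $s$, then $L^\Phi$ is of class (B). If $\varphi=\partial\Phi/\partial s$ is such that $s^{1-p}\varphi$ is nondecreasing and $s^{1-q}\varphi$ is nonincreasing, then $L^\Phi$ is of class (C). The latter case includes $L^{p(\cdot)}$ with $p\le p(\omega)\le q$.*

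*(ii) $L^{p,q}$ is of class (B) for $1<q\le p<\infty$.*

*(iii) If $X$ is of class (B) or (C), then so is $L^p(\mu;X)$, $1<p<\infty$. In particular $L^p(L^q)$ is of class (C) for $1<p,q<\infty$.*

*In each case $K$ does not depend on $\mu$.*

*Proof.* We begin with a sufficient condition for (1.2) in a reflexive lattice. Suppose that
$$\psi\in J(f),\quad\bar\psi\in J(\bar f),\quad|\psi|\le\bar\psi,\quad0<\|\bar\psi\|\le4\|\psi\|\ \Longrightarrow\ |f|\le C|\bar f|.\tag{1.8}$$
For the $j$-th dyadic part of a chain, let $\bar\psi$ be the sum of the moduli of its first and last functionals, and choose $\bar f$ by reflexivity. By (1.6) and (1.8), all $|f_k|$ in that part lie below $C|\bar f|$, and $\|\bar f\|\le2^{1-j}R$. Hence (1.2) holds with $K=4C$.

(i) Both $\Phi$ and its conjugate satisfy the $\Delta_2$ condition, so $L^\Phi$ is reflexive [10]. We suppress $\omega$. The normal cone to the unit ball is generated by the subdifferential of the modular. Thus, for $f\ne0$ and $s=|f|/\|f\|$, every $\psi\in J(f)$ has the form
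$$\psi=\frac{\|f\|}{c}\,\zeta\operatorname{sgn}f,\qquad \zeta\in\partial\Phi(s)\ \text{a.e.},\qquad c=\int s\zeta\,d\mu,\tag{1.9}$$
where $\zeta=0$ on $\{s=0\}$. Since $p\Phi(s)\le s\zeta\le q\Phi(s)$ and $\int\Phi(s)d\mu=1$, we have $c\in[p,q]$.

Under the hypotheses of (1.8), it follows that $\zeta\le(4q/p)\bar\zeta$. In particular $s=0$ wherever $\bar s=0$. Where $s>\bar s>0$,
$$\zeta\ge p\frac{\Phi(s)}s\ge p\Big(\frac s{\bar s}\Big)^{p-1}\frac{\Phi(\bar s)}{\bar s}\ge\frac pq\Big(\frac s{\bar s}\Big)^{p-1}\bar\zeta .$$
As $\|f\|\le\|\bar f\|$, (1.8) holds with $C=(2q/p)^{2/(p-1)}$.

Now assume the conditions on $\varphi$, which imply those on $\Phi$. Extend $\varphi$ to an odd function and let $G$ be its inverse. For $H=\varphi$ and for $H=G$ there are constants $0<a\le b$ with
$$\lambda^a|H(s)|\le|H(\lambda s)|\le\lambda^b|H(s)|,\qquad\lambda\ge1.\tag{1.10}$$
Distinguishing whether or not $|s-s'|$ is small relative to $|s|$, we get for every $\varepsilon>0$
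$$|H(s)-H(s')|\le\varepsilon|H(s)|+C_\varepsilon|H(s-s')|.\tag{1.11}$$
By (1.9), on the unit spheres of $E$ and $E^*$,
$$J(f)=\varphi(f)/\|\varphi(f)\|,\qquad J^{-1}(\psi)=G(c(\psi)\psi),$$
where $\|\varphi(f)\|$ and $c(\psi)$ lie in $[p,q]$, and $c(\psi)$ is determined by $\|G(c(\psi)\psi)\|=1$.

By (1.10), the maps $\varphi:E\to E^*$ and $G:E^*\to E$ are therefore bounded on bounded sets and continuous at $0$. By (1.11) they are uniformly continuous on bounded sets. The lower bound in (1.10) then shows that $c(\cdot)$ is uniformly continuous. So $E$ is uniformly smooth and uniformly convex, by Lemma 1.

Take a chain with $\|\psi_M\|=1$ and $\|\psi_1-\psi_M\|\le\delta$, and let $c=c(\psi_M)$. Then $f_k=\lambda_kG(c_k\psi_k)$, where $\lambda_k\to1$ and $c_k/c\to1$ uniformly as $\delta\to0$. Moreover $f_M\le G(c\psi_k)\le G(c\psi_1)$. Hence (1.10) gives
$$\max_k|f_k-f_M|\le G(c\psi_1)-G(c\psi_M)+o(1)\big(|G(c\psi_1)|+|f_M|\big),$$
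where $o(1)$ is a scalar depending only on $\delta$. This proves (1.3).

(ii) The space is reflexive. Put $N(f)=\|f\|^q/q$. Concavity of $t^{q/p}$ gives
$$N(f\vee g)+N(f\wedge g)\le N(f)+N(g),\qquad f,g\ge0.$$
We use the standard comparison argument for submodular functions [17]. Under the hypotheses of (1.8), set $g=\lambda|\bar f|$, where $\lambda^{q-1}=2(\|f\|/\|\bar f\|)^{q-2}\le8$. Then
$$\xi=\|f\|^{q-2}|\psi|\in\partial N(|f|),\qquad\xi'=2\|f\|^{q-2}\bar\psi\in\partial N(g),\qquad\xi'\ge2\xi\ge0.$$
For $e=(|f|-g)^+$ we obtain
$$2\langle e,\xi\rangle\le N(g+e)-N(g)\le N(|f|)-N(|f|-e)\le\langle e,\xi\rangle .$$
All these terms must vanish. Thus $|f|-e$ and $|f|$ have the same finite distribution function, and $e=0$. This is (1.8) with $C=8^{1/(q-1)}$.

(iii) The space is reflexive with dual $L^{p'}(\mu;X^*)$. Given a chain, form $F_k$ with $a=p'-1$. Equality in Hölder's inequality gives, almost everywhere,
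$$\|F_k(\omega)\|=\|\psi_k(\omega)\|^a,\qquad\langle F_k(\omega),\psi_k(\omega)\rangle=\|\psi_k(\omega)\|^{a+1}.$$
So the $F_k(\omega)$ are the rescaled vectors of a chain in $X$ with functionals $\psi_k(\omega)$. By Lemma 4 and (1.6),
$$\big\|\max_k|F_k(\omega)|\big\|\le C\big(\|\psi_1(\omega)\|+\|\psi_M(\omega)\|\big)^a.$$
Take $L^p$ norms and use $ap=p'$. This gives (1.2) for the $F_k$. Integrating (1.7) in the same way gives (1.3) for the $F_k$. Lemmas 4 and 1 finish the proof. □

The last lemma contains the main idea.

**Lemma 6.** *Let $E$ be a reflexive Banach lattice and let $S:E\to E$ be order preserving and nonexpansive. Suppose $\psi\in J(v)$ and $\langle Sx-x,\psi\rangle\ge\|v\|^2$ for all $x$; the choice $v=0$, $\psi=0$ is always allowed. Let $z,a_1,\dots,a_N\in E$, $0=t_0<t_1<\dots<t_N$ and $h,\eta\in[0,1]$ satisfy one of the following:*

*(a) $a_k=a(t_k)$ for all $k$, and $h=\eta=0$;*

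*(b) $a_1=a(t_1)$, and for $k\ge2$ we have $a_k=S(t_{k-1}a_{k-1})/(t_{k-1}+1)$ and $|t_k-t_{k-1}-h|\le\eta$;*

*(c) $z=0$, $t_k=k$, $a_k=S^k0/k$, $h=1$ and $\eta=0$.*

*Then there is a chain $(f_k,\psi_k)_{k=1}^{N+1}$ with last term $(v,\psi)$ such that, with $w=\max_k|f_k|$,*
$$a_k\le\frac{|z|}{t_1}+\max_if_i\qquad(1\le k\le N),\tag{1.12}$$
$$\tfrac12\|\psi_1\|^2-\langle Sz-z,\psi_1\rangle+\tfrac12\|v\|^2\le\|\psi_1-\psi\|\Big(2\eta\|w\|+\frac{\|z\|}{t_1}\Big).\tag{1.13}$$

*Proof.* Put $d_k=t_k-t_{k-1}$ and $V_0=z$. Minimize
$$\sum_{k=1}^N\frac{\|V_k-V_{k-1}\|^2}{2d_k}-\langle V_N,\psi\rangle\quad\text{subject to }V_k\ge t_ka_k,\ 1\le k\le N.$$
The functional is continuous, convex and coercive, so a minimizer exists. Put $f_k=(V_k-V_{k-1})/d_k$ and $(f_{N+1},\psi_{N+1})=(v,\psi)$.

The optimality condition provides $\psi_k\in J(f_k)$ such that $\nu_k=\psi_k-\psi_{k+1}$ satisfies $\langle W-V_k,\nu_k\rangle\ge0$ for every $W\ge t_ka_k$. Consequently
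$$\nu_k\ge0,\qquad\langle V_k-t_ka_k,\nu_k\rangle=0.\tag{1.14}$$
Thus we have a chain. The vector $g_k=(V_k-z)/t_k$ is a convex combination of $f_1,\dots,f_k$, and $a_k\le g_k+z/t_k$. This proves (1.12).

To prove (1.13), write
$$\rho_k=\|f_k\|,\qquad q_k=\tfrac12(\rho_k^2-\rho_{k+1}^2),\qquad D_k=SV_k-V_k,\qquad b_k=\langle D_{k-1},\psi_k\rangle .$$
We have $\|SV_k-SV_{k-1}\|\le d_k\rho_k$. Convexity of $\frac12\|\cdot\|^2$ on $E^*$ gives
$$\langle f_{k+1},\nu_k\rangle\le q_k\le\langle f_k,\nu_k\rangle.\tag{1.15}$$

First consider an index with $a_k=a(t_k)$. Nonexpansiveness gives $\langle D_k-D_{k-1},\psi_k\rangle\le0$, and order preservation gives $SV_k\ge(t_k+1)a_k$. By (1.14),
$$b_k-b_{k+1}\ge\langle D_k,\nu_k\rangle\ge\langle a_k,\nu_k\rangle.\tag{1.16}$$

Next consider $k\ge2$ in case (b), or any $k$ in case (c). Here
$$SV_{k-1}\ge(t_{k-1}+1)a_k=t_ka_k+(1-d_k)a_k,$$
so (1.14) yields
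$$\langle D_{k-1},\nu_k\rangle\ge d_k\langle f_k,\nu_k\rangle+(1-d_k)\langle a_k,\nu_k\rangle .$$
Also
$$\langle D_k-D_{k-1},\psi_{k+1}\rangle\le d_k\rho_k\rho_{k+1}-d_k\langle f_k,\psi_{k+1}\rangle .$$
Subtracting, and using $\rho_k^2-\rho_k\rho_{k+1}\ge q_k$, we find
$$b_k-b_{k+1}\ge d_kq_k+(1-d_k)\langle a_k,\nu_k\rangle.\tag{1.17}$$

Set $\theta_k=0$ in case (a) and $\theta_k=1$ in case (c). In case (b) set $\theta_1=h$, and $\theta_k=d_k$ for $k\ge2$. Then $|\theta_k-h|\le\eta$ and $|1-\theta_k|\le1$. By (1.14), $\langle a_k,\nu_k\rangle=\langle g_k+z/t_k,\nu_k\rangle$. So (1.16) and (1.17) give
$$b_k-b_{k+1}\ge\theta_kq_k+(1-\theta_k)\langle g_k,\nu_k\rangle-\langle|z|,\nu_k\rangle/t_1.$$
For $k=1$ in case (b), this uses $g_1=f_1$ and (1.15). Both $|q_k|$ and $|\langle g_k,\nu_k\rangle|$ are at most $\langle w,\nu_k\rangle$. Therefore
$$b_k-b_{k+1}\ge hq_k+(1-h)\langle g_k,\nu_k\rangle-\big\langle2\eta w+|z|/t_1,\nu_k\big\rangle.\tag{1.18}$$

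Clearly $\sum_{k=1}^Nq_k=\frac12(\rho_1^2-\|v\|^2)$. We claim that $\sum_{k=1}^N\langle g_k,\nu_k\rangle$ is at least this number. The concave function
$$L_k(g)=\langle g,\psi_k\rangle-\tfrac12\|g\|^2$$
attains its maximum $\frac12\rho_k^2$ at $f_k$. For $k<N$, the point $g_{k+1}$ lies on the segment from $g_k$ to $f_{k+1}$, so $L_{k+1}(g_k)\le L_{k+1}(g_{k+1})$. Hence
$$\sum_{k=1}^N\langle g_k,\nu_k\rangle=\sum_{k=1}^N\big(L_k(g_k)-L_{k+1}(g_k)\big)\ge L_1(f_1)-L_{N+1}(g_N)\ge\tfrac12(\rho_1^2-\|v\|^2).$$

Now sum (1.18) over $k$. Since $b_1=\langle Sz-z,\psi_1\rangle$, $b_{N+1}\ge\|v\|^2$ and $\sum_k\nu_k=\psi_1-\psi$, we obtain (1.13). □

## 2. Main Results

**Theorem 1.** *Let $E$ be of class (B).*

*(i) If $S:E\to E$ is order preserving and nonexpansive, then*
$$\Big\|\sup_{n\ge1}\frac{|S^nx-x|}{n}\Big\|\le4K\|Sx-x\|,\qquad x\in E.$$

*(ii) If $A$ is $m$-accretive with order preserving resolvents, then*
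$$\Big\|\sup_{\lambda>0}|A_\lambda x|\Big\|\le4K\|y\|,\qquad y\in Ax.$$

*Proof.* Apply case (a) or (c) of Lemma 6 with $z=v=0$ and $\psi=0$. By (1.13), $\|\psi_1\|\le2\|S0\|$. Since $0\le\psi_k\le\psi_1$, (1.2) and (1.12) give
$$\big\|\max_ka_k^+\big\|\le\|w\|\le2K\|S0\|.$$
The map $\xi\mapsto-S(-\xi)$ is also order preserving and nonexpansive, and it generates the points $-a_k$. Thus
$$\big\|\max_k|a_k|\big\|\le4K\|S0\|.\tag{2.1}$$

Case (c), applied to $\xi\mapsto S(\xi+x)-x$, proves (i). For (ii), take finitely many values of $\lambda$ and a smaller $r>0$. By case (a) and (1.5), the maximum of the corresponding $|A_\lambda x|$ has norm at most $4K\|A_rx\|\le4K\|y\|$. □

The recursion in the next theorem is familiar from the study of Shapley operators; see [18].

**Theorem 2.** *Let $S:E\to E$ be order preserving and nonexpansive. Suppose either that $E$ is of class (C), or that $E$ is of class (B) and $0\in\overline{R(S-I)}$. Let $v$ be the element of least norm in $\overline{R(S-I)}$. Let $0<\tau_1<\tau_2<\dots$ satisfy $\tau_n\to\infty$ and $\tau_{n+1}-\tau_n\to h\le1$. Given $a_1\in E$, define*
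$$a_{n+1}=\frac{S(\tau_na_n)}{\tau_n+1}.\tag{2.2}$$
*Then $a_n\to v$ in order, and $a(t)\to v$ in order as $t\to\infty$. In particular, $S^nx/n\to v$ in order for every $x\in E$.*

*Proof.* We first show that every sequence $\{e_n\}$ in $E$ satisfies
$$\|e_n\|=O(n^{-1+\delta})\text{ for all }\delta>0\ \Longrightarrow\ e_n\to0\text{ in order}.\tag{2.3}$$
This is a form of the fact that the Hardy–Littlewood property forces nontrivial convexity [5].

Let $c_n$ be the supremum of $\|g_1\vee\dots\vee g_n\|$ over positive $g_i$ in the unit ball. Then $c_n$ is nondecreasing and $c_{nm}\le c_nc_m$. Regard such a family as an element $g$ of $\ell_2^n(E)$, and let $U$ be the cyclic shift. By Lemma 5(iii) and Theorem 1(i) for the map $g+U$, the vector $G=\max_{1\le k\le n}U^{k-1}g/k$ has norm at most $C\sqrt n$, with $C$ independent of $n$. The sum of the coordinates of $G$ therefore has norm at most $Cn$. This sum dominates $(1+\frac12+\dots+\frac1n)g_i$ for each $i$.

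Hence $c_n<n$ for some $n$, and submultiplicativity gives $c_n=O(n^{1-\kappa})$ for some $\kappa>0$. Taking $\delta=\kappa/2$, we see that $\max_{2^j\le n<2^{j+1}}|e_n|$ has norm $O(2^{-j\kappa/2})$. Summing over $j$ proves (2.3).

Put $\psi=J(v)$. The pair $(v,\psi)$ is admissible in Lemma 6, either by Lemma 3 or because $v=0$. Fix $0<\varepsilon\le1/(8K)$. Choose $z$ with $\|Sz-z-v\|\le\varepsilon$, and then $n_0$ with
$$\|z\|\le\varepsilon\tau_{n_0},\qquad|\tau_{n+1}-\tau_n-h|\le\varepsilon\quad(n\ge n_0).$$
Let $\{a_n'\}_{n\ge n_0}$ solve (2.2) with $a'_{n_0}=a(\tau_{n_0})$. Since $\limsup_j\tau_j/j\le1$,
$$\|a_n-a_n'\|\le\|a_{n_0}-a_{n_0}'\|\prod_{j=n_0}^{n-1}\Big(1-\frac1{\tau_j+1}\Big)=O(n^{-1+\delta})$$
for every $\delta>0$. By (2.3), $a_n-a_n'\to0$ in order.

Apply case (b) of Lemma 6 to any initial segment of $\{a_n'\}$, with $t_k=\tau_{n_0+k-1}$ and $\eta=\varepsilon$. Write $R=\|\psi_1\|+\|v\|$. By (1.2) and (1.6), $\|w\|\le KR$. So (1.13) gives
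$$\tfrac12(\|\psi_1\|-\|v\|)^2\le\tfrac12\|\psi_1\|^2-\langle v,\psi_1\rangle+\tfrac12\|v\|^2\le2\varepsilon R+2K\varepsilon R^2.\tag{2.4}$$
Because $2K\varepsilon\le\frac14$, this bounds $R$ by a constant depending only on $\|v\|$. It follows from (2.4) that, as $\varepsilon\to0$,
$$\|\psi_1\|\to\|v\|,\qquad\langle v,\psi_1\rangle\to\|v\|^2,$$
uniformly in the length of the segment.

If $v=0$, then $\|w\|\le KR\to0$. If $v\ne0$, then $\|\psi_1+\psi\|\to2\|v\|$. Uniform convexity of $E^*$ gives $\|\psi_1-\psi\|\to0$, so (1.3) applies. In both cases
$$\big\|\max_k|f_k-v|\big\|\le\sigma(\varepsilon),$$
where $\sigma(\varepsilon)\to0$ as $\varepsilon\to0$ and $\sigma$ does not depend on the segment. By (1.12),
$$\Big\|\sup_{n\ge n_0}(a_n'-v)^+\Big\|\le\varepsilon+\sigma(\varepsilon).$$
Hence $\lim_N\|\sup_{n\ge N}(a_n-v)^+\|\le\varepsilon+\sigma(\varepsilon)$, and this limit is zero because $\varepsilon$ is arbitrary. The same argument for $\xi\mapsto-S(-\xi)$ controls the negative parts. Thus $a_n\to v$ in order.

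For $a(t)$, use case (a) of Lemma 6 with the same $z$ and any finite set of parameters $t\ge\tau_{n_0}$. Estimate (2.4) and the rest of the argument are unchanged. The last assertion is the case $\tau_n=n$, $a_1=Sx$. □

Taking $S=u+T$ gives order convergence of Wittmann's averages in every lattice of class (C), with nonexpansiveness required in the norm of $E$ only. For linear maps we obtain the announced extension of Akcoglu's theorem.

**Corollary 1.** *Let $E$ be of class (B), for instance any of the spaces in Lemma 5. Let $T$ be a positive linear contraction of $E$ with mean ergodic projection $P$. Then for every $f\in E$,*
$$\Big\|\sup_{n\ge1}\Big|\frac1n\sum_{k=0}^{n-1}T^kf\Big|\Big\|\le4K\|f\|,\qquad\frac1n\sum_{k=0}^{n-1}T^kf\to Pf\ \text{ in order}.$$
*If $E$ is a function space, the means converge almost everywhere.*

*Proof.* The inequality is Theorem 1(i) for $S=f+T$ and $x=0$. By reflexivity, $f-Pf\in\overline{R(I-T)}$. So Theorem 2 applies to $S=(f-Pf)+T$ with $v=0$. □

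We now return to the scheme (1.1). In the next theorem $Q$ is the retraction of Lemma 2.

**Theorem 3.** *Let $E$ be of class (C), let $A$ be $m$-accretive with order preserving resolvents, and let $v$ be the element of least norm in $\overline{R(A)}$. Let $\{\alpha_n\}\subset(0,1)$ decrease strictly to zero, with*
$$\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\to\theta<\infty,$$
*and let $\{x_n\}$ be generated by (1.1).*

*(i) For every $x\in E$, $A_\lambda x\to v$ in order as $\lambda\to\infty$. Moreover,*
$$\alpha_nx_n\to-\frac{r(1-\beta)(2-\gamma)}{1+\theta}\,v\quad\text{in order}.$$

*(ii) If $A$ is homogeneous of some degree $m>0$, then $\|\sup_{\lambda>0}|J_\lambda u|\|\le4K\|u\|$, and $J_\lambda u\to Qu$ in order as $\lambda\to\infty$.*

*(iii) If $A$ is homogeneous of degree one and $\theta\le1$, then $x_n$ converges in order to the zero $Qu$ of $A$.*

*Proof.* The scheme reads $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$, where
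$$T=\beta I+(1-\beta)J_r\big(\gamma I+(1-\gamma)J_r\big)$$
is order preserving and nonexpansive. With $x'=\gamma x+(1-\gamma)J_rx$ we have
$$x-Tx=r(1-\beta)\big[(1-\gamma)A_rx+A_rx'\big],\qquad\|A_rx'\|\le\|A_rx\|.\tag{2.5}$$
The inequality holds because $\|x'-J_rx'\|\le\|x'-J_rx\|+\|x-x'\|=\|x-J_rx\|$.

(i) The existence of $v$ and the first assertion follow from (1.5), Lemma 3 and Theorem 2.

Put $c=r(1-\beta)(2-\gamma)$. By Lemma 3, $\langle y,J(v)\rangle\ge\|v\|^2$ for $y\in R(A)$. So (2.5) gives $\|x-Tx\|\ge c\|v\|$ for all $x$. If points $x$ are chosen so that $A_rx\to v$, then the $A_rx'$ also minimize the norm in $R(A)$ and tend to $v$. Hence $-cv$ is the element of least norm in $\overline{R(T-I)}$.

Define $\tau_0=0$, $\tau_{n+1}=(1-\alpha_n)(\tau_n+1)$ and $s_n=\alpha_n(\tau_n+1)$. Then $\tau_{n+1}-\tau_n=1-s_n$. Since $s_0<1$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n$, all $s_n$ are less than $1$. Thus $\tau_n$ is strictly increasing. With $\theta_n=1/\alpha_{n+1}-1/\alpha_n$,
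$$s_{n+1}=\big(1-(1+\theta_n)\alpha_{n+1}\big)s_n+\alpha_{n+1}.$$
Our hypothesis implies $\sum\alpha_n=\infty$. Xu's lemma [20] (see [16, Lemma 3]), applied to $|s_n-1/(1+\theta)|$, gives $s_n\to1/(1+\theta)$. Therefore
$$\alpha_n\tau_n\to\frac1{1+\theta},\qquad\tau_n\to\infty,\qquad\tau_{n+1}-\tau_n\to\frac\theta{1+\theta}.$$
For $n\ge1$, the points $a_n=(x_n-u)/\tau_n$ satisfy (2.2) with $S\xi=T(\xi+u)-u$. By Theorem 2, $a_n\to-cv$ in order. Since $\alpha_nx_n=\alpha_nu+\alpha_n\tau_na_n$, (i) follows.

(ii) Homogeneity and closedness give $0\in A0$. The operator $B=A-u$ is $m$-accretive, has order preserving resolvents, and satisfies $-u\in B0$. For $t>0$, homogeneity gives
$$-B_t0=\frac1tJ_t(tu)=J_{t^m}u.\tag{2.6}$$
Apply Theorem 1(ii) and part (i) to $B$. Lemma 2 identifies the limit as $Qu$.

(iii) Every zero of $A$ is fixed by $T$. Conversely, suppose $Tx=x$ and put $\xi=J_rx$. Then $x=J_rx'$, so
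$$(1-\gamma)(\xi-x)/r\in Ax,\qquad(x-\xi)/r\in A\xi.$$
Accretivity forces $\xi=x$. Thus the fixed point set of $T$ is $A^{-1}(0)$.

Since $T$ is now positively homogeneous, $\{x_n\}$ itself satisfies (2.2) with $S=u+T$ and $\tau_n=1/\alpha_n-1$. Here $h=\theta\le1$. By Theorem 2, $x_n$ converges in order to the limit of $a(t)$. But $a(t)=(I+t(I-T))^{-1}u$, which tends to $Qu$ by Lemma 2 applied to $I-T$. □

**Corollary 2.** *If $A$ is linear, parts (ii) and (iii) of Theorem 3 hold in every lattice of class (B), with $Q$ the projection onto $A^{-1}(0)$ along $\overline{R(A)}$.*

*Proof.* Here $Q$ is the mean ergodic projection of $J_r$. It is also that of $T$, because $T$ has the same fixed points and $R(I-T)\subset R(A)$ by (2.5). The maximal inequality used only Theorem 1. For convergence, subtract $Qu$ from the anchor and from the iterates. Then $0\in\overline{R(B)}$ in (ii) and $0\in\overline{R(S-I)}$ in (iii), so the class (B) case of Theorem 2 applies. □

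**Remark 1.** Uniform convexity and uniform smoothness cannot replace (1.2). Let $X_0=\mathbb R$ and $X_{n+1}=\ell_2^2(\ell_4^2(X_n))$, and let $X$ be the $\ell_2$-sum of the $X_n$. This lattice is $2$-convex and $4$-concave with constants one, so it is uniformly convex and uniformly smooth [9, Theorem 1.f.1]. Qiu [13] proved that the UMD constants of the $X_n$ tend to infinity.

A Banach function space $X$ is UMD if the lattice Hardy–Littlewood maximal operator is bounded on both $L^2(\mathbb R;X)$ and $L^2(\mathbb R;X^*)$ [15]. So in our case that operator is unbounded on one of these two spaces, which we call $E$. The resolvents of $\pm d/ds$ on $E$ are positive one-sided exponential averages, and together they dominate the Hardy–Littlewood averages up to a constant. By (2.6), Theorem 1(ii) fails in $E$ for every constant.

**Remark 2.** Homogeneity cannot be omitted from the inequality in Theorem 3(ii). Let $1<p<2$ and $\Omega=\{0,\dots,N\}$, with $\mu\{0\}=N^{-2}$ and $\mu\{k\}=1/N$ for $k\ge1$. Put $u=N1_{\{0\}}$. Let $A^{(k)}$ be the gradient in $L^2(\mu)$ of
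$$\sum_{j=1}^k\varepsilon_j\big[(f(0)-f(j)-N+j)^+\big]^2,\qquad\varepsilon_j>0 .$$
For every nondecreasing $\chi$ we have $\int(A^{(k)}f-A^{(k)}g)\chi(f-g)\,d\mu\ge0$. Hence $A^{(k)}$ is $m$-accretive in $L^p(\mu)$ with order preserving resolvents, and it vanishes at $0$.

As $\lambda\to\infty$, its resolvents at $u$ tend to the $L^2$ projection of $u$ onto its zero set. This projection equals $k/(N+1)$ at $k$, equals $N-k+k/(N+1)$ at $0$, and vanishes elsewhere. Choosing each $\varepsilon_{k+1}$ small enough in turn, we get an operator $A=A^{(N)}$ with
$$\sup_{\lambda>0}(J_\lambda u)(k)\ge\frac{k}{2(N+1)},\qquad1\le k\le N.$$
The norm of the maximal function stays bounded below as $N\to\infty$, whereas $\|u\|_p^p=N^{p-2}\to0$.
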